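# Long-run analysis of best responses in a departure time choice game with atomic users: an Edgeworth cycle on fine time grids

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines the long-run behaviour of exact best responses in the atomic departure time choice game of Satsukawa, Wada and Iryo. Homogeneous users with piecewise linear schedule delay costs share one bottleneck, and on each day one randomly drawn user minimises the actual trip cost. The time grid is assumed to be fine relative to the bottleneck headway and to contain the equal-cost equilibrium. We first prove that best responses can reach this equilibrium from every initial state, so that the dynamics has a unique stationary distribution. We then identify this distribution as the ratio of grid step to headway tends to zero, with no restriction on the number of users. Almost all users depart in one platoon. The platoon moves earlier by one grid step per day, from the desired arrival time to the start of the equilibrium rush hour, and then dissolves and forms again at the desired arrival time. The period and the long-run trip cost follow in closed form. In this limit, the cost in a large population exceeds $1+1/\sqrt3$ times the equilibrium cost, and a toll equal to any fixed fraction below one of Vickrey's optimal toll leaves the queueing delay unchanged.

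## 1. Introduction

### 1.1 Background and purpose

The equilibrium of the departure time choice (DTC) problem of Vickrey (1969) is unstable under many day-to-day dynamics. An instability theorem, however, does not say which traffic states occur in place of the equilibrium. Without that knowledge, one cannot tell whether the equilibrium at least predicts average costs or the benefit of a toll.

Satsukawa et al. (2024) formulated the problem as a finite game, the *DTC game*, in which atomic users choose distinct departure times on a fine grid. They proved that better responses to interpolated cost forecasts can lead from any state to an approximate equilibrium in which all costs are equal. They also recalled the best improvement paths of Young (1993), but did not analyse such paths in their game.

Exact best responses have a special feature in this game. A user can *undercut* another by departing one grid step earlier, and thereby obtain almost the same cost. This leads to our question: **if the users of the DTC game optimise exactly, what does the rush hour look like in the long run, and what does it cost?**

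We answer it for homogeneous users who revise one at a time in random order. Let $\delta$ be the ratio of the grid step to the bottleneck headway. We assume that $\delta$ is below an explicit constant and that the grid is compatible with the headway and the equilibrium. The contributions are as follows.

First, an ordered path of exact best responses leads from every state to the equal-cost equilibrium (Theorem 1). Hence long-run averages do not depend on the initial state.

Second, the dynamics is nevertheless rarely near that equilibrium. The long-run mean spread of the departure times is $O(\delta)$ times the length of the rush hour (Theorem 2). As $\delta\to0$, the position of the resulting platoon follows a deterministic sawtooth (Theorem 3). Both results are uniform in the number of users, so the population may grow arbitrarily fast as $\delta$ decreases.

Third, in the same limit we obtain the long-run cost (Theorem 4) and show that a partial Vickrey toll does not reduce the queueing delay (Corollary 1).

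The rest of this section reviews related studies. Section 2 defines the dynamics. Section 3 constructs the ordered path, and Section 4 analyses the long-run behaviour. Section 5 gives examples, and Section 6 concludes.

### 1.2 Literature review

In fluid models, de Palma (2000) and Iryo (2008) observed oscillations numerically. Guo et al. (2018) and Iryo (2019) proved non-convergence or instability for several dynamics, and Bar-Gera et al. (2026) proved instability for a class of dynamics with heterogeneous users. Lamotte and Geroliminis (2019, 2021) related instability to non-monotone costs and used simulations to compare oscillating states with the equilibrium. Jin (2021) proposed locally stable dynamics. To our knowledge, no study has derived the long-run law or the average cost of a non-convergent dynamics in this problem.

In atomic models, pure equilibria may fail to exist (Otsubo and Rapoport, 2008; Kawasaki et al., 2018). The closest study is Satsukawa et al. (2024). We take from it the game, the equal-cost profile, and the idea of fixing users in their order of departure. Its convergence results concern forecasted costs and are consistent with ours.

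Goemans et al. (2005) proposed evaluating a game by the stationary distributions of random best responses, which they called sink equilibria. Theorem 1 shows that the DTC game has only one, up to relabelling the users. Cycles of slow undercutting and sudden resetting are known in price competition as Edgeworth cycles (Edgeworth, 1925; Maskin and Tirole, 1988), and Greenwald and Kephart (1999) observed them among myopic sellers. We borrow this picture. The difficulty at a bottleneck is that every move changes the queue faced by later users, and the estimates must hold for arbitrarily many users.

## 2. DTC game and its best response dynamics

### 2.1 Formulation of the game

There are $P\ge2$ users of size $m$ and a bottleneck of capacity $\mu$. We measure time and cost in units of the headway $m/\mu$. The grid step $\Delta s$ then becomes $\delta=\mu\Delta s/m$. Users choose distinct departure times in $\delta\mathbb Z\cap[-S,S]$. If these are $s_1<\dots<s_P$, the arrival times and trip costs are

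$$d_k=\max\{d_{k-1}+1,\ s_k\},\qquad C_k=d_k-s_k+V(d_k),\qquad V(d)=\max\{-\beta d,\ \gamma d\},$$

where $d_0=-\infty$, $0<\beta<1$ and $\gamma>0$. Put

$$Q=P-1,\quad \theta=\frac{\gamma}{\beta+\gamma},\quad t^-=-\theta Q,\quad t^+=(1-\theta)Q,\quad \rho=V(t^\pm)=\beta\theta Q .$$

We assume $[t^-,t^+]\subset[-S,S]$. The *equal-cost equilibrium* $\mathbf s^e$ is given by

$$s^e_k=t^-+k-1-\bigl(\rho-V(t^-+k-1)\bigr).$$

In this profile the $k$th user arrives at $t^-+k-1$ and pays $\rho$, and consecutive departures are at least $1-\beta$ apart. Satsukawa et al. (2024) showed that it is a $(1+\gamma)$-Nash equilibrium corresponding to Vickrey's equilibrium.

**Definition 1.** Let $\kappa=\min\{\beta,\gamma,1-\beta\}$ and $K_0=(2+(1+\gamma)/\beta)/\kappa$. The game is *admissible* if $1/\delta$ is an integer, $\mathbf s^e$ lies on the grid, and $K_0\delta<1$.

All games below are admissible. For rational $\beta$ and $\gamma$, every large multiple $1/\delta$ of a common denominator of $\beta,\gamma,\theta$ is admissible for all $P$. The letter $K$ and the symbol $O(\cdot)$ involve constants that depend only on $\beta$ and $\gamma$.

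For a set $\mathcal O$ of departure times, let $N[u,t)$ count its members in $[u,t)$. Unrolling the queue recursion gives the standard formula

$$D(t)=\max_{u\le t}\{u+N[u,t)\},\qquad \varphi(t)=f(D(t))-t,\qquad f(d)=d+V(d). \tag{2.1}$$

These are the arrival time and cost of an additional user departing at $t\notin\mathcal O$, or of the user already at $t\in\mathcal O$. The slopes of $f$ are $1-\beta$ and $1+\gamma$. Hence

$$\varphi(t)\ge V(t),\qquad \varphi(t)\ge\gamma D(t),\qquad \varphi(t)\ge(1-\beta)D(t)-t. \tag{2.2}$$

A grid time $t$ is *free* for $\mathcal O$ if $t\notin\mathcal O$ and $D(t)=t$. The grid times that are not free are exactly those in the disjoint service intervals $[d_k,d_k+1)$ of the members of $\mathcal O$. There are $|\mathcal O|/\delta$ of them.

### 2.2 Best response dynamics

On each day, a *reviser* is drawn uniformly from the $Q$ users other than the previous reviser. The reviser stays if the current departure time minimises the actual trip cost against the others. Otherwise, the reviser moves to a uniformly chosen minimiser.

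Excluding the previous reviser is only a convenience, since drawing that user again changes nothing. Drawing from all $P$ users stretches each of our days by an independent geometric factor of mean $P/Q$, and leaves long-run averages unchanged.

Let $x_\tau$ be the time chosen on day $\tau$, and let $\mathcal O_\tau$ be the set of departure times of the other $Q$ users. The pair $(\mathcal O_\tau,x_\tau)$ is a finite Markov chain. We write $N_\tau,D_\tau,\varphi_\tau$ for the quantities associated with $\mathcal O_\tau$, and define

$$c_\tau=\varphi_\tau(x_\tau),\qquad y_\tau=-c_\tau/\beta,\qquad L_\tau=D_\tau(x_\tau)-y_\tau .$$

Thus $c_\tau$ is the best available cost, and $y_\tau$ is the early time at which an unqueued user would pay that cost.

### 2.3 Basic properties

The following three lemmas hold for every order of revision. They are proved in Appendix A. The first says that the best cost can rise only slowly.

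**Lemma 1.** On every day:

1. $c_\tau\le\rho$ and $t^-\le y_\tau\le x_\tau\le D_\tau(x_\tau)\le c_\tau/\gamma\le t^+$;
2. $\varphi_\tau(t)\ge c_\tau-\delta$ for every $t\in\delta\mathbb Z$, and $V(t)\ge c_\tau$ for every free $t$;
3. $c_{\tau+1}\le c_\tau+\delta$.

The second says that a departure time becomes unattractive when users move from behind it to ahead of it.

**Lemma 2.** Let $j\ge1$, and suppose that $x_{\sigma+i}\le x_\sigma$ for $0\le i<j$. Let $t\ge x_\sigma$ be a grid time outside $\mathcal O_{\sigma+j}$. Let $r$ count the users of $\mathcal O_\sigma$ who depart at or after $t$ on day $\sigma$ and who revise on at least one of the days $\sigma+1,\dots,\sigma+j$. Then

$$D_{\sigma+j}(t)\ge u+N_\sigma[u,t)+r-j\delta/\beta\qquad\text{for all }u\le y_\sigma+\delta. \tag{2.3}$$

If $t$ is a best response on day $\sigma+j$, then $r\le K_0\delta j$.

The third describes the opportunity created when a user ahead of the last reviser withdraws.

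**Lemma 3.** Number the users in their order of departure on day $\tau$, and let the reviser of that day be the $n$th. Suppose that the next reviser is among the first $i<n$ users. Let $h>0$ be a multiple of $\delta$ such that, without the next reviser, the rest of these $i$ users all arrive by $d_i-h$. Then one of the following holds:

- (A) $c_{\tau+1}\le f(d_n-h)-x_\tau+\delta$;
- (B) for some $k$ with $i<k\le n$, we have $d_k-h<s_k$, and every grid time in $[d_k-h,s_k)$ is free for $\mathcal O_{\tau+1}$.

## 3. Reaching the equilibrium: an ordered best response path

**Theorem 1.** In an admissible game, a finite sequence of best responses leads from every profile to $\mathbf s^e$. The dynamics has a unique stationary distribution $\pi$, and it almost surely visits $\mathbf s^e$ infinitely often.

**Proof.** Suppose that the first $k$ users depart at $s^e_1,\dots,s^e_k$, where $0\le k<P$. We extend this to $k+1$ users without selecting any of the first $k$.

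Against these $k$ users alone, a time $t\in(s^e_l,s^e_{l+1}]$ with $1\le l\le k$ costs $\rho+s^e_{l+1}-t$, and a time before $t^-$ costs more than $\rho$. Additional users cannot lower these costs. By Lemma 1, every remaining user therefore responds at or after $s^e_{k+1}$.

Repeatedly select the user who is currently $(k+1)$th, until the selected user is still $(k+1)$th after revising. Each failure strictly increases the $(k+1)$th departure time, so this ends. Let $x\ge s^e_{k+1}$ be the time chosen. We are done if equality holds, which is automatic when $k+1=P$ because $x\le t^+=s^e_P$.

Otherwise, select the last user, who departs at some $z>x$. The options of this user are as follows.

- No available time in $[x,z]$ is a best response, by Lemma 2 with $j=r=1$ and $K_0\delta<1$.
- A time after $z$ has $Q$ users ahead of it, all departing at or after $t^-$. It therefore costs at least $\gamma t^+=\rho$.
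- The time $s^e_{k+1}$ is available and costs exactly $\rho$.

Thus the user must move, and has a best response in $[s^e_{k+1},x)$. After this move the reviser is again the $(k+1)$th user, at a strictly earlier time. Repeating the step reaches $s^e_{k+1}$.

By induction we reach $\mathbf s^e$, with the last reviser at $t^+$. Consecutive selections of the same user can be deleted, so the path has positive probability. One state of the finite chain is therefore accessible from all states, which proves the remaining claims. ∎

Satsukawa et al. (2024) required both that equilibrated users stay fixed and that other users do not overtake them. Along the path above, the second requirement holds automatically.

By the ergodic theorem for finite chains, long-run averages from every initial profile almost surely equal expectations under $\pi$. From now on, $\mathbb E$ and $\mathbb P$ refer to the chain started from $\pi$. In its recurrent states, all departures lie in $[t^-,t^+]$.

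## 4. Long-run behaviour of the best response dynamics

### 4.1 Formation of a single platoon

Although $\mathbf s^e$ recurs, typical states are very different from it.

**Theorem 2.** In every admissible game,

$$\mathbb E\Bigl[\frac1P\sum_{k=1}^P|s_k-y_0|\Bigr]\le K\delta Q,$$

where $s_1<\dots<s_P$ is the profile on day $0$. Moreover, the long-run fraction of days on which $\frac1P\sum_k|s_k-s_k^e|\le(1-\beta)Q/8$ is $O(\delta)$.

**Proof.** A reviser with a large $L_\tau$ has many predecessors whose withdrawal would lower the best cost. The following lemma, proved in Appendix B, quantifies this.

**Lemma 4.** With $\kappa'=\kappa\beta/(1+\gamma)$,

$$\mathbb E[c_{\tau+1}-c_\tau\mid\mathcal O_\tau,x_\tau]\le\delta-\frac{\kappa'(L_\tau-\delta)}{3Q}.$$

The increment $c_1-c_0$ has mean zero by stationarity. Hence $\mathbb E L_0\le K\delta Q$. Since the increment is at most $\delta$, we also have $\mathbb E|c_1-c_0|\le2\delta$.

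Let $Y_\tau=\sum_{s\in\mathcal O_\tau}|s-y_\tau|$. The set $\mathcal O_1$ arises from $\mathcal O_0$ by deleting a uniformly chosen member $s$ and adding $x_0$. Since $0\le x_0-y_0\le L_0$,

$$Y_1\le Y_0-|s-y_0|+L_0+Q|c_1-c_0|/\beta .$$

Taking expectations gives $\mathbb EY_0/Q\le \mathbb EL_0+2Q\delta/\beta$. In summary,

$$\mathbb EL_0\le K\delta Q,\qquad \mathbb EY_0\le K\delta Q^2. \tag{4.1}$$

This proves the first claim. The gaps of $\mathbf s^e$ are at least $1-\beta$, so $\frac1P\sum_k|s^e_k-y|\ge(1-\beta)Q/4$ for every $y$. The second claim follows from the triangle inequality and Markov's inequality. ∎

### 4.2 The cycle of the platoon

Theorem 2 reduces the state to one number. Put

$$U_\tau=c_\tau/\rho\in[0,1],\qquad T=|t^-|/\delta,$$

so that the platoon departs near $y_\tau=U_\tau t^-$. Let $\|\cdot\|$ denote the distance to the nearest integer.

**Theorem 3.** Fix $\beta$ and $\gamma$, and take any sequence of admissible games with $\delta\to0$. The number $P\ge2$ may vary arbitrarily along the sequence. Then, for the stationary dynamics:

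1. $U_0$ converges in distribution to the uniform law on $[0,1]$;
2. for every fixed $u\ge0$, $\ \|U_{\lfloor uT\rfloor}-U_0-u\|\to0$ in probability.

Thus the platoon moves from $0$ to $t^-$ at one grid step per day, and then restarts at $0$. In the original units, the period is

$$T=\frac{\gamma}{\beta+\gamma}\,\frac{m(P-1)}{\mu\,\Delta s}\ \text{days}.$$

**Proof.** We state the three steps here and give the full argument in Appendix C. The first lemma bounds the speed of the platoon from above.

**Lemma 5.** If $\nu$ users depart before $x_\sigma$ on day $\sigma$, then $y_{\sigma+j}\ge y_\sigma-\delta j-\nu$ for all $j\ge0$.

The second yields the matching bound from below. Put $a=\delta^{1/4}$ and $H=\lfloor bQ/\delta\rfloor$, where $b>0$ is a constant.

- Day $\sigma$ is *compact* if $L_\sigma\le aQ$ and at most $aQ$ members of $\mathcal O_\sigma$ are farther than $aQ$ from $y_\sigma$.
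- Day $\sigma$ is *good* if it is compact and the first $j\in\{1,\dots,H\}$ with $x_{\sigma+j}\ge x_\sigma$, if there is one, satisfies $x_{\sigma+j}>y_\sigma+(1-\beta)Q/2$.

**Lemma 6.** If $b$ is small enough in terms of $\beta$ and $\gamma$, then $\mathbb P(\text{day }0\text{ is good})\to1$.

Revisers therefore keep undercutting until one of them jumps far behind the platoon. We show that such a jump occurs only when the platoon is near $t^-$. The third lemma shows that a single jump then dissolves the platoon.

**Lemma 7.** Let $\zeta\to0$ with $\zeta\ge\sqrt\delta$. Start from a state in which $x_0>t^-+\zeta Q$ and at most $\zeta Q$ members of $\mathcal O_0$ are farther than $\zeta Q$ from $t^-$. Then

$$c_{\lfloor Q/\sqrt\delta\rfloor}\le(2+3\gamma)\zeta Q$$

with probability tending to one, uniformly over such states.

The collapse thus takes $o(T)$ days. Appendix C.4 combines the three lemmas and completes the proof. ∎

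The mechanism has a simple interpretation. When the platoon departs at $y$, undercutting it costs about $-\beta y$, and departing when its queue has cleared costs about $\gamma(y+Q)$. These costs meet at $y=t^-$, where both equal $\rho$. Once one user moves behind the platoon, its queue clears earlier, and following that user becomes cheaper still. The equilibrium values $t^-$ and $\rho$ thus mark the turning point of the cycle.

### 4.3 Long-run costs and the effect of a toll

Let $\bar W$ and $\bar V$ denote the long-run queueing delay and schedule delay cost per user.

**Theorem 4.** Under the assumptions of Theorem 3,

$$\bar W=\frac Q2+o(Q),\qquad \bar V=\frac1P\sum_{k=0}^{Q}\int_0^1V(k+ut^-)\,du+o(Q).$$

If also $P\to\infty$, then

$$\frac{\bar W+\bar V}{\rho}\ \longrightarrow\ \frac12+\frac1{2\beta}+\frac1{2\gamma}+\frac{\gamma}{6\beta}\ >\ 1+\frac1{\sqrt3}. \tag{4.2}$$

**Proof.** On a compact day, all but at most $aQ$ users depart within $aQ$ of $y=Ut^-$. If the $k$th user is one of them, Eq. (2.1) gives

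$$y+k-1-2aQ\le d_k\le y+k-1+aQ.$$

This user queues for $k-1+O(aQ)$ and has schedule delay cost $V(y+k-1)+O(aQ)$.

All costs in recurrent states are $O(Q)$, and a day is compact with probability tending to one. The remaining users and days therefore contribute $o(Q)$. This gives $\bar W$. The functions $u\mapsto\frac1{PQ}\sum_kV(k+ut^-)$ are uniformly bounded and uniformly Lipschitz, so Theorem 3(1) gives $\bar V$.

When $P\to\infty$,

$$\frac{\bar V}{Q}\to\int_0^1\frac{\beta\theta^2u^2+\gamma(1-\theta u)^2}{2}\,du=\frac{\beta\theta}2+\frac{\gamma\theta}6 .$$

Dividing by $\rho/Q=\beta\theta$ yields the limit in (4.2). The inequality follows from $\beta<1$ and $1/(2\gamma)+\gamma/6\ge1/\sqrt3$. ∎

The equilibrium therefore underestimates the average cost, by a factor that is unbounded as $\beta\to0$.

It also mispredicts the effect of pricing. Vickrey's optimal toll for arrival at $d$ is $\max\{\rho-V(d),0\}$ (see Arnott et al., 1990). Charging a fraction $\xi$ of it multiplies the equilibrium queueing delays by $1-\xi$.

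**Corollary 1.** Fix $\xi\in[0,1)$ and charge the fraction $\xi$ of this toll. Let $\delta\to0$ along grids admissible for the slopes $(1-\xi)\beta$ and $(1-\xi)\gamma$. Then the limiting cycle of the platoon and the formulas for $\bar W$ and $\bar V$ are the same as without the toll.

**Proof.** Compare the tolled cost with $d-s+(1-\xi)V(d)+\xi\rho$. The two agree when $d\in[t^-,t^+]$, and both exceed $\rho$ otherwise. A free time in $[t^-,t^+]$ always exists (Appendix A.1), and it costs at most $\rho$ under both. Hence the best responses are those of the untolled game with slopes $(1-\xi)\beta$ and $(1-\xi)\gamma$.

That game has the same $\theta$, $t^-$ and $T$. Theorems 2 and 3 apply to it, and the proof of Theorem 4 then applies with the original $V$. ∎

## 5. Examples

### 5.1 Two users

For $P=2$, the cycle can be written exactly. The unique best response to a time $x\in(t^-,0]$ is $x-\delta$. The best response to $t^-$ is $t^+$, and the best response to $t^+$ is $0$. The chosen times are therefore

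$$0,\ -\delta,\ -2\delta,\ \dots,\ t^-,\ t^+,\ 0,\ \dots$$

The period is $T+2$, and $\mathbf s^e=(t^-,t^+)$ occurs on one day in each period.

### 5.2 A larger population

Satsukawa et al. (2024) used $P=101$, $m=\mu=1$, $\beta=0.5$, $\gamma=2$ and $\Delta s=0.01$. Here $K_0=16$, and the game is admissible. The table evaluates the leading terms of our large-population formulas at these parameters; it does not report a simulation.

| | Equilibrium | Best responses |
|---|---|---|
| Departures | spread over $[-80,20]$ | one platoon moving from $0$ to $-80$ |
| Period | – | 8,000 days |
| Mean queueing delay | 20 | 50 |
| Mean schedule delay cost | 20 | 46.7 |
| Mean trip cost | 40 | 96.7 |

## 6. Conclusion

This study determined the long-run outcome of random sequential best responses in the homogeneous DTC game on fine grids. The equal-cost equilibrium is reachable from every state but is rarely approached. As the ratio of grid step to headway vanishes, the users form one platoon that follows an Edgeworth cycle, uniformly in the population size. In this limit, the equilibrium gives the turning point of the cycle, but it mispredicts both the average cost in a large population and the benefit of a partial toll.

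The analysis relies on users knowing their actual costs and acting on arbitrarily small gains. We have not treated best responses to forecasted costs, indifference bands or heterogeneous users, and Theorem 3 gives no rate of convergence. It would be worthwhile to determine how much imprecision is needed to break up the platoon.

## Appendix A. Proofs of the basic properties

### A.1 Proof of Lemma 1

The interval $[t^-,t^+]$ contains $Q/\delta+1$ grid times, and only $Q/\delta$ grid times are not free. So it contains a free time, and $c_\tau\le\rho$. The other inequalities in part 1 follow from (2.2). Since times outside $[t^-,t^+]$ cost more than $\rho$, the value $c_\tau$ is the minimum of $\varphi_\tau$ over all of $\delta\mathbb Z\setminus\mathcal O_\tau$.

For part 2, only the case $t\in\mathcal O_\tau$ remains. Let $t'=t-i\delta$ be the latest unoccupied grid time before $t$. Then $D_\tau(t)\ge D_\tau(t')+i-1$. As $\delta\le1-\beta$,

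$$\varphi_\tau(t)\ge\varphi_\tau(t')+(1-\beta)(i-1)-i\delta\ge c_\tau-\delta.$$

For part 3, the members of $\mathcal O_{\tau+1}$ before $x_\tau$ form a subset of those of $\mathcal O_\tau$. Hence $\varphi_{\tau+1}(x_\tau)\le c_\tau$, and part 2 on day $\tau+1$ gives the claim. ∎

### A.2 Proof of Lemma 2

Put $v=u-j\delta/\beta$. By Lemma 1, for $0\le i<j$,

$$v\le y_\sigma-(j-1)\delta/\beta\le x_{\sigma+i}\le t.$$

Consider three disjoint groups: the users counted by $N_\sigma[u,t)$, the $r$ users in the statement, and the reviser of day $\sigma$. On day $\sigma+j$, each of them other than the current reviser departs either at an unchanged time in $[u,t)$ or at one of the times $x_{\sigma+i}$. None departs at $t$. Hence $N_{\sigma+j}[v,t)\ge N_\sigma[u,t)+r$, and (2.1) gives (2.3).

For the last claim, let $y'$ be the first grid time after $y_\sigma$, and let $w$ be the first time at or after $y'$ that is free for $\mathcal O_\sigma$. Since $w>y_\sigma$ and $V(w)\ge c_\sigma$, we have $\gamma w\ge c_\sigma$.

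Put $\bar t=\min\{t,w\}$, and let $u$ be the smallest maximiser in (2.1) for $D_\sigma(\bar t)$. It is a grid time, and we claim that $u\le y'$. Otherwise $u-\delta$ lies in $[y',w)$ and is not free. If it is occupied, it gives a larger value in (2.1) than $u$ does. If it is unoccupied, then $D_\sigma(u-\delta)\ge u$, which yields a smaller maximiser. Both cases are contradictions.

Applying (2.3) with this $u$ gives

$$D_{\sigma+j}(t)\ge D_\sigma(\bar t)+r-j\delta/\beta .$$

If $t\le w$, use the slopes of $f$ and Lemma 1(2). If $t>w$, use $\varphi\ge\gamma D$ and $\gamma w\ge c_\sigma$. In both cases,

$$\varphi_{\sigma+j}(t)\ge c_\sigma-\delta+\kappa r-(1+\gamma)j\delta/\beta .$$

A best response costs at most $c_\sigma+j\delta$, so $r\le K_0\delta j$. ∎

### A.3 Proof of Lemma 3

Remove the next reviser, and apply the queue recursion to the users $l=i+1,i+2,\dots$ in turn. As long as $s_l\le d_l-h$, user $l$ now arrives by $d_l-h$.

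If this continues through $l=n$, then $\varphi_{\tau+1}(x_\tau)\le f(d_n-h)-x_\tau$, and Lemma 1(2) gives (A).

Otherwise, let $k$ be the first index after $i$ with $s_k>d_k-h$. The service intervals of all remaining predecessors of user $k$ end by $d_{k-1}-h+1\le d_k-h$. This gives (B). ∎

## Appendix B. Proof of Lemma 4

We omit the index $\tau$ and number the users as in Lemma 3. Write $d=d_n$ and $\omega=d-x$. If $L\le\delta$, the claim follows from Lemma 1(3). Assume $L>\delta$.

Every grid time in $(y,d)$ has $V<c$ and is therefore not free. Members of $\mathcal O$ behind $x$ arrive at or after $d$, while the service intervals of those ahead of $x$ end by $d$. The latter intervals therefore cover all grid times in $(y,d)$. It follows that

$$d_{n-i}=d-i\qquad\text{for } i=1\text{ and for }2\le i\le L-1. \tag{B.1}$$

There are at least $\max\{1,L/3\}$ such indices. Suppose that the next reviser is user $n-i$ for one of them. We show that

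$$c_{\tau+1}\le c+\delta-\kappa'\min\{1,L\}. \tag{B.2}$$

Apply Lemma 3 to the first $n-i$ users with $h=1$.

*Case (A).* Here $c_{\tau+1}\le c+\delta-(1-\beta)$.

*Case (B) with $k<n$.* Here $i\ge2$. By (B.1), the free time $d_k-1$ lies in $[y+1,\ c/\gamma-2]$. Its cost is at most $c-\kappa$.

*Case (B) with $k=n$.* Let $t$ be the point of $[d-1,x]$ nearest to $0$. Either $t$ or $t-\delta$ is free, so $c_{\tau+1}\le V(t)+\delta$.

If $t>0$, then $t=d-1$ and $c-V(t)\ge\gamma$. Otherwise $t=\min\{x,0\}$. With $d^+=\max\{d,0\}$, we then have

$$c-V(t)=\begin{cases}\omega+\gamma d^+,&x\ge0,\\ (1-\beta)\omega+(\beta+\gamma)d^+,&x<0.\end{cases}$$

Since $\beta L=\omega+(\beta+\gamma)d^+$, this is at least $\kappa(\omega+d^+)\ge\kappa'L$.

Thus (B.2) holds in every case. Each user of $\mathcal O$ is drawn with probability $1/Q$, and $\min\{1,L\}\max\{1,L/3\}\ge L/3$. Using Lemma 1(3) for all other revisers proves the lemma. ∎

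## Appendix C. Proof of the cycle

Throughout this appendix, we are sufficiently far along the sequence of games.

### C.1 Proof of Lemma 5

Let $\mathcal O^-$ be the departure times of the $\nu$ users, and put $z_0=\min\{x_\sigma,0\}\ge y_\sigma$. Let $z_1>z_2>\cdots$ be the grid times before $z_0$ that are free for $\mathcal O^-$. At most $\nu/\delta$ grid times are skipped, so $z_j\ge z_0-\delta j-\nu$.

Let $j\ge1$, and suppose that $x_{\sigma+i}\ge z_i$ for all $0\le i<j$. Then every member of $\mathcal O_{\sigma+j}$ at or before $z_j$ belongs to $\mathcal O^-$, so $z_j$ is free on day $\sigma+j$. Hence $c_{\sigma+j}\le-\beta z_j$, and $x_{\sigma+j}\ge y_{\sigma+j}\ge z_j$. The lemma follows by induction. ∎

### C.2 Proof of Lemma 6

By (4.1) and Markov's inequality, day $0$ fails to be compact with probability $O(\delta/a^2)=o(1)$.

Suppose that it is compact but not good. Let $j\le H$ be the first positive index with $t:=x_j\ge x_0$. Then $t\le y_0+(1-\beta)Q/2$. Let $N$ be the number of members of $\mathcal O_0$ before $t$. Eq. (2.3) with $u=y_0-aQ$ gives

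$$D_j(t)\ge y_0+N-2aQ-j\delta/\beta .$$

Also $(1-\beta)D_j(t)-t\le c_j\le-\beta y_0+j\delta$. Hence

$$N\le\frac{t-y_0}{1-\beta}+2aQ+K\delta j. \tag{C.1}$$

For small $b$, the right-hand side is below $(1-a)Q$. Compactness then forces $t\le y_0+aQ$. Substituting this into (C.1) gives, again for small $b$,

$$N\le K(aQ+\delta j)\le Q/2 .$$

Rank the users of $\mathcal O_0$ by departure time. By Lemma 2, at most $K_0\delta j$ users of rank above $N$ have revised on days $1,\dots,j$. We show that this is unlikely.

*Case $j\le\delta^{-1/2}$.* Here $K_0\delta j<1$, so the reviser of day $1$ has rank at most $K(a+\sqrt\delta)Q$. This single event has probability at most $K(a+\sqrt\delta)=o(1)$.

*Case $j>\delta^{-1/2}$.* At most $K_0\delta j$ users of rank above $Q/2$ have revised by day $j$. For small $b$ and $\delta$, we have $K_0\delta j\le\min\{Q/4,\ j/8\}$. While at most $Q/4$ of these users have revised, each day selects a new one with conditional probability at least $1/4$. By Hoeffding's inequality, the probability for a given $j$ is at most

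$$\mathbb P\bigl(\mathrm{Bin}(j,1/4)\le j/8\bigr)\le e^{-j/32}.$$

The sum over $j>\delta^{-1/2}$ is $o(1)$. ∎

### C.3 Proof of Lemma 7

Put $g=t^-+\zeta Q$ and $M=\sqrt\zeta\,Q$, so that $\zeta Q=o(M)$ and $M=o(Q)$. Let $F_j$ consist of the members of $\mathcal O_j$ at or before $g$. Their service ends at

$$G_j=\max_{s\in F_j}\bigl(s+\#\{s'\in F_j:s'\ge s\}\bigr), \tag{C.2}$$

with $G_j=-\infty$ if $F_j$ is empty. Write $G_j^+=\max\{G_j,0\}$. The hypothesis gives $|F_0|\ge(1-\zeta)Q$ and $G_0\ge t^+-2\zeta Q$.

**Step 1: the best cost falls with $G_j$.** Suppose that $x_0,\dots,x_{j-1}>g$. Then $F_j$ is $F_0$ without the revisers of days $1,\dots,j$. We claim that

$$c_j\le c_0+j\delta-\gamma(G_0-G_j^+). \tag{C.3}$$

By induction, it suffices to show $c_j\le c_{j-1}+\delta-\gamma h$ for $h=G^+_{j-1}-G^+_j$. If $h=0$, this is Lemma 1(3).

If $h>0$, apply Lemma 3 with $i=|F_{j-1}|$, for which $d_i=G_{j-1}-1$. Every user $k>i$ has $d_k-h\ge G_j^+\ge0$. Case (A) therefore gives $c_j\le c_{j-1}+\delta-(1+\gamma)h$. Case (B) gives $c_j\le\gamma(d_k-h)\le c_{j-1}-\gamma h$. This proves (C.3).

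**Step 2: two likely events.** Let $A$ be the first $\lfloor3M\rfloor$ users of $F_0$. Call a day *regular* if its reviser belongs to $F_0\setminus A$ and is revising for the first time since day $0$. Let $r_j$ count the regular days among $1,\dots,j$, and put $\lambda=\gamma/(2+4\gamma)<1/4$.

Each day $j\le\lfloor M\rfloor+1$ is irregular with conditional probability at most $p=\zeta+4\sqrt\zeta$. A union bound shows that

$$r_j\ge(1-\lambda)j\qquad\text{for all }j\le\lfloor M\rfloor+1, \tag{C.4}$$

except with probability at most $\sum_{j\ge1}(2p^\lambda)^j=o(1)$.

Let $J$ be the first day with $r_J\ge t^+$. Until then, each day is regular with conditional probability at least $\theta-\zeta-3\sqrt\zeta\ge\theta/2$. The mean of $J$ is therefore at most $2Q/\theta$, and $J\le Q/\sqrt\delta$ with probability $1-o(1)$.

We assume both events from now on. In particular, $j\delta\le\zeta Q$ for $j\le J$.

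**Step 3: no reviser returns to the front.** We prove by induction that $x_j>g$ for $j\le J$. Assume this for the days before $j$. Then

$$G_j\le g+Q-r_j\le G_0+3\zeta Q-r_j. \tag{C.5}$$

*Suppose first that $1\le j\le M$.* In (C.2), the term of each remaining member of $A$ has fallen by at least $r_j$. Every other term is at most

$$g+Q-|A|\le G_0+3\zeta Q-2M\le G_0-M.$$

Hence $G_j\le G_0-r_j$. Since $G_0\ge M\ge r_j$, Eqs. (C.3) and (C.4) give

$$c_j\le c_0+j\delta-\gamma(1-\lambda)j .$$

Let $t\le g$ be a grid time. There are two possibilities.

- All members of $\mathcal O_0$ before $t$ belong to $A$. At most $\lambda j$ of them have left, and each withdrawal lowers $D(t)$ by at most one. Thus $\varphi_j(t)\ge c_0-\delta-(1+\gamma)\lambda j$. This exceeds $c_j$, because $2\delta<\gamma/2=\gamma-(1+2\gamma)\lambda$.
- More than $3M$ members of $\mathcal O_0$ are before $t$. At most $M$ of them have left, so $D_j(t)\ge t^-+2M-2\zeta Q$. By (2.2), $\varphi_j(t)\ge\rho+(1-\beta)(2M-2\zeta Q)-\zeta Q>\rho$.

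In both cases $t$ is not a best response, so $x_j>g$.

*Suppose next that $j>M$.* By (C.4), $r_j\ge M/2$. Then (C.5) gives $G_0-G_j^+\ge M/3$, and (C.3) gives

$$c_j\le\rho+\zeta Q-\gamma M/3<\rho-\beta\zeta Q=-\beta g .$$

Hence $x_j\ge y_j>g$. This completes the induction.

**Step 4: conclusion.** By (C.5), $G_J\le g+Q-t^+=\zeta Q$. Eq. (C.3) then gives $c_J\le(1+3\gamma)\zeta Q$. By Lemma 1(3), the best cost rises by at most $\zeta Q$ between day $J$ and day $\lfloor Q/\sqrt\delta\rfloor$. ∎

### C.4 Proof of Theorem 3

Fix $b$ as in Lemma 6, with also $b<\theta$ and $b\le\beta(1-\beta)/4$. Put

$$\eta=a+\mathbb P(\text{day }0\text{ is not good})^{1/2}\to0,\qquad \ell=\lceil\eta Q/\delta\rceil .$$

Note that $\ell\delta\le2\eta Q$. Consider the following events.

- (E1) Day $0$ is good, and at most $\eta Q/\delta$ days in $[0,H]$ are not good.
- (E2) In each block of days $(i\ell,(i+1)\ell]$ with $0\le i\le H/\ell$, at most $\eta Q$ users fail to revise.

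Event (E1) has probability $1-o(1)$ by stationarity and Markov's inequality. A given user misses a given block with probability at most $(1-1/Q)^{\ell-1}\le e^{1-\eta/\delta}$. So (E2) fails with probability $O(\eta^{-2}e^{-\eta/\delta})=o(1)$. In Steps 1–3 we assume both events.

**Step 1: the drift.** For a good day $\sigma\in[0,H]$, let $\sigma^*$ be the first later day on which $x>y_\sigma+(1-\beta)Q/4$. We claim that, for $\sigma\le\tau<\sigma^*$ and $\tau\le H$,

$$y_\sigma-\delta(\tau-\sigma)-3\eta Q\ \le\ y_\tau\ \le\ x_\tau\ \le\ y_\sigma-\delta(\tau-\sigma)+2\eta Q. \tag{C.6}$$

If $\nu$ users depart before $x_\sigma$, compactness and (2.1) give $aQ\ge L_\sigma\ge\nu-2aQ$. The lower bound now follows from Lemma 5.

For the upper bound, let $\sigma'\in[\sigma,\tau)$ be good. By Lemma 1(3), $y_{\sigma'}\ge y_\sigma-(1-\beta)Q/4$. A move beyond $y_{\sigma'}+(1-\beta)Q/2$ therefore cannot occur between $\sigma'$ and $\sigma^*$. By goodness, $x_{\tau'}\le x_{\sigma'}-\delta$ for all $\tau'\in(\sigma',\tau]$.

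Applying this to successive good days shows that $x_\sigma-x_\tau$ is at least $\delta$ times the number of good days in $[\sigma,\tau)$. Together with (E1) and $x_\sigma\le y_\sigma+aQ$, this proves (C.6).

**Step 2: the turning point.** Suppose that $\sigma^*\le H$, and put $y^*=y_\sigma-\delta(\sigma^*-\sigma)$. By (C.6), every time chosen on a day $\tau$ with $\max\{\sigma,\sigma^*-2\ell\}\le\tau<\sigma^*$ is within $7\eta Q$ of $y^*$.

If $\sigma^*-\sigma>2\ell$, these days contain a full block, and (E2) applies. Otherwise, the users who have not revised since day $\sigma$ are covered by the compactness of that day. In either case, all but at most $\eta Q$ members of $\mathcal O_{\sigma^*}$ are within $7\eta Q$ of $y^*$.

These members all depart before $x_{\sigma^*}$. Hence

$$t^+\ge D_{\sigma^*}(x_{\sigma^*})\ge y^*+Q-8\eta Q.$$

Also $t^-\le x_{\sigma^*-1}\le y^*+3\eta Q$ by (C.6). Therefore

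$$|y^*-t^-|\le8\eta Q, \tag{C.7}$$

and the state on day $\sigma^*$ satisfies the hypothesis of Lemma 7 with $\zeta=15\eta$.

**Step 3: the restart.** Let $\tau^*$ be the day $\sigma^*$ for $\sigma=0$. It is a stopping time. By the strong Markov property, we may discard the event, of probability $o(1)$, that the hypothesis of Lemma 7 holds at $\tau^*$ but its conclusion fails.

For $\tau<\tau^*$ and $\tau\le H$, Eq. (C.6) gives $U_\tau=U_0+\tau/T+O(\eta)$. If $\tau^*\le H$, Eq. (C.7) gives

$$U_0+\tau^*/T=1+O(\eta). \tag{C.8}$$

Put $\tau^{**}=\tau^*+\lfloor Q/\sqrt\delta\rfloor$, and suppose that $\tau^{**}+\ell\le H$. By (E1), there is a good day $\sigma\in[\tau^{**},\tau^{**}+\ell]$. Lemmas 7 and 1(3) give $U_\sigma=O(\eta)$.

For this day we have $\sigma^*>H$. Indeed, otherwise $y^*\ge-(b+O(\eta))Q$, which contradicts (C.7) because $b<\theta$. So (C.6) and (C.8) give $U_\tau=U_0+\tau/T-1+O(\eta)$ for $\sigma\le\tau\le H$.

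We have shown that, with probability $1-o(1)$,

$$\|U_\tau-U_0-\tau/T\|=O(\eta)\qquad\text{for all }\tau\in[0,H]\setminus[\tau^*,\tau^{**}+\ell]. \tag{C.9}$$

The excluded interval has length $O(\eta T)$.

**Step 4: the limit law.** For an integer $k\ne0$, let $\chi_k=\mathbb E\,e^{2\pi\mathrm ikU_0}$. Stationarity and (C.9) give

$$\chi_k=\frac1H\sum_{\tau=1}^H\mathbb E\,e^{2\pi\mathrm ikU_\tau}=\chi_k\cdot\frac1H\sum_{\tau=1}^He^{2\pi\mathrm ik\tau/T}+o(1).$$

The last average tends to $(\theta/b)\int_0^{b/\theta}e^{2\pi\mathrm iku}\,du$, whose modulus is below one. Hence $\chi_k\to0$ for every $k\ne0$. By Weyl's criterion, $U_0$ is asymptotically uniform modulo one, and therefore on $[0,1]$. This proves part 1.

By (C.8), a deterministic day $\tau\le H$ lies in the excluded interval only if $U_0=1-\tau/T+O(\eta)$. By part 1, this has probability $o(1)$, uniformly in $\tau$. Thus $\|U_\tau-U_0-\tau/T\|\to0$ in probability, uniformly in $\tau\le H$.

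Finally, $\lfloor uT\rfloor$ is a sum of a bounded number of integers in $[0,H]$. Stationarity and the triangle inequality for $\|\cdot\|$ prove part 2. ∎

## References

Arnott, R., de Palma, A., Lindsey, R., 1990. Economics of a bottleneck. *Journal of Urban Economics* 27, 111–130.

Bar-Gera, H., Boyles, S.D., Ravner, L., 2026. Departure time choice with parametric heterogeneity: Equilibrium and instability. *Transportation Science*; arXiv:2604.13831.

de Palma, A., 2000. Solution and stability for a simple dynamic bottleneck model. In: *Advances in Dynamic Games and Applications*. Birkhäuser.

Edgeworth, F.Y., 1925. The pure theory of monopoly. In: *Papers Relating to Political Economy*, Vol. 1. Macmillan.

Goemans, M., Mirrokni, V., Vetta, A., 2005. Sink equilibria and convergence. In: *Proceedings of FOCS 2005*.

Greenwald, A.R., Kephart, J.O., 1999. Shopbots and pricebots. In: *Proceedings of IJCAI 1999*.

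Guo, R.-Y., Yang, H., Huang, H.-J., 2018. Are we really solving the dynamic traffic equilibrium problem with a departure time choice? *Transportation Science* 52.

Iryo, T., 2008. An analysis of instability in a departure time choice problem. *Journal of Advanced Transportation* 42.

Iryo, T., 2019. Instability of departure time choice problem: A case with replicator dynamics. *Transportation Research Part B* 126.

Jin, W.-L., 2021. Stable local dynamics for day-to-day departure time choice. *Transportation Research Part B* 149.

Kawasaki, R., Konishi, H., Yukawa, J., 2018. Equilibria in bottleneck games. Boston College Working Papers in Economics 945.

Lamotte, R., Geroliminis, N., 2019. Scheduling trips through a bottleneck: Monotonicity and stability. Transportation Research Board Annual Meeting.

Lamotte, R., Geroliminis, N., 2021. Monotonicity in the trip scheduling problem. *Transportation Research Part B* 146.

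Maskin, E., Tirole, J., 1988. A theory of dynamic oligopoly, II: Price competition, kinked demand curves, and Edgeworth cycles. *Econometrica* 56, 571–599.

Otsubo, H., Rapoport, A., 2008. Vickrey's model of traffic congestion discretized. *Transportation Research Part B* 42.

Satsukawa, K., Wada, K., Iryo, T., 2024. Stability analysis of a departure time choice problem with atomic vehicle models. arXiv:2401.07455.

Vickrey, W.S., 1969. Congestion theory and transport investment. *American Economic Review* 59, 251–260.

Young, H.P., 1993. The evolution of conventions. *Econometrica* 61, 57–84.
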